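# Local realization of piecewise C² functions as Moreau–Yosida regularizations of Lagrangian-dual functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The Moreau–Yosida regularization η of the Lagrangian-dual function of a convex program with C² data is known to be piecewise C² under suitable regularity conditions. We study the converse. Let a C¹ function be piecewise C² near a point, with generalized Hessians strictly between zero and the regularization matrix. Suppose that its pieces change only across finitely many C¹ hypersurfaces. No transversality is required, and the condition holds automatically if the pieces have distinct Hessians at the point. We prove that the function coincides, near the point, with η for a program with a strongly convex C² objective, box constraints and linear linking constraints. We also characterize the local forms of η at BD-regular points for strongly convex programs satisfying the Mangasarian–Fromovitz and constant rank constraint qualifications. The main step shows that a strongly convex marginal function of a C² problem over an orthant, strongly convex in the minimized variables only, is locally the marginal function of a jointly strongly convex one.

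**Keywords** Lagrangian dual · Moreau–Yosida regularization · Piecewise C² functions · Inverse parametric optimization

**Mathematics Subject Classification** 90C25 · 90C31 · 52A41

## 1 Introduction

This paper concerns convex programs of the form

$$\min\ f(x)\quad\text{s.t.}\quad Ax=a,\quad x\in\mathcal F:=\{x\in\mathbb R^n: f_i(x)\le 0,\ i=1,\dots,\theta\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m<n$. Relaxing the linking constraint gives the Lagrangian-dual function

$$\varphi(v)=\sup\{-f(x)+v^T(Ax-a): x\in\mathcal F\}.$$

Its Moreau–Yosida regularization with respect to a symmetric matrix $M\succ0$ is

$$\eta(v)=\min_{w\in\mathbb R^m}\Big\{\varphi(w)+\tfrac12\|w-v\|_M^2\Big\}.\tag{2}$$

The second-order behaviour of $\eta$ governs generalized Newton methods for the dual problem [6].

Piecewise smoothness of the gradient of a regularization was established in [10,11,19], and that of solution maps of nonlinear programs in [15,16]. For problem (1), Meng [9] showed that $\eta$ is piecewise $C^2$ under constraint qualifications and a strong second-order condition. He also showed that $g=\nabla\eta$ is BD-regular if, in addition, the range of $A^T$ meets the span of the relevant constraint gradients only at zero. Since $g$ always has generalized Jacobians between $0$ and $M$, these results give a short list of properties of $\eta$. We ask whether the list is complete. *Does a function with these properties come from some program (1) with $C^2$ data?*

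One cannot simply take a conjugate of the given function as the objective, because that conjugate is not $C^2$. Every jump of the Hessian must be produced by a change of active set. Nor is it enough to realize the second-order expansion. For example, let

$$\psi(v)=\tfrac14\|v\|^2+\tfrac1{10}\big[\max\{v_2,0\}^2-\max\{v_2-v_1^5\sin(1/v_1),0\}^2\big].$$

Its second-order expansion at the origin is a single quadratic. Yet its Hessian jumps by an amount bounded away from zero on the boundaries of infinitely many regions accumulating there.

Earlier inverse results have a different target. Baes, Diehl and Necoara [2] realize continuous maps as solution maps of parametric convex programs, without requiring smooth data. Hempel, Goulart and Lygeros [7] realize continuous piecewise affine maps through linear and quadratic programs. Neither prescribes the optimal value. Aravkin, Burke and Pillonetto [1] develop a calculus for building functions that are suprema of concave quadratics, and Kiselman [8] studies how much smoothness a marginal of a smooth convex function retains. We know of no earlier realization theorem for piecewise $C^2$ value functions.

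We obtain three results.

1. A $C^1$ function whose $C^2$ pieces change only across finitely many $C^1$ hypersurfaces is locally of the form $\min_{z\ge0}F(y,z)$, with $F\in C^2$ and $\nabla^2_{zz}F\succ0$ (Proposition 2).
2. If a function of this form is strongly convex, it also has a representation by a strongly convex $C^2$ objective over an orthant (Proposition 4).
3. Every function as in item 1 whose generalized Hessians satisfy $0\prec V\prec M$ is locally the function $\eta$ of a strongly convex program with $\mathcal F$ a box (Proposition 6). Allowing also restrictions of functions of more variables, we obtain exactly the local forms of $\eta$ at BD-regular points of strongly convex programs satisfying MFCQ and CRCQ (Proposition 5).

All statements are local. We do not know whether the hypersurface condition can be dropped. The strict lower bound on $V$ cannot be dropped (Remark 3).

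Section 2 fixes definitions and tools. Sections 3 and 4, whose notation is independent of (1), prove the first two results. Section 5 applies them to $\eta$, and Sect. 6 concludes.

## 2 Preliminaries

The following is assumed of every program (1).

**Assumption 1** The functions $f,f_i$ are convex and $C^2$ on $\mathbb R^n$, and $\mathcal F$ is bounded with nonempty interior.

By [9, Proposition 1],

$$\eta(v)=\max_{x\in\mathcal F}\Big\{v^T(Ax-a)-\tfrac12\|Ax-a\|^2_{M^{-1}}-f(x)\Big\},\tag{3}$$

and so $g(v)=Ax(v)-a$ for any maximizer $x(v)$.

Let $I(x)$ be the active index set. MFCQ holds at $x$ if some $d$ satisfies $\nabla f_i(x)^Td<0$ for all $i\in I(x)$. CRCQ holds at $x$ if every subfamily of $\{\nabla f_i\}_{i\in I(x)}$ has constant rank near $x$. The set $\partial_Bg(v)$ consists of all limits of Jacobians of $g$ at points tending to $v$, and $g$ is *BD-regular* at $v$ if all these limits are nonsingular. We write $t^\pm=\max\{\pm t,0\}$.

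A continuous function is a *selection* of finitely many functions if at each point it agrees with one of them. It is *piecewise $C^2$* if it is a selection of $C^2$ functions, called its pieces.

**Definition 1** A $C^1$ function $\psi$ has *regular interfaces* at $\bar y$ if, on some neighborhood $U$ of $\bar y$, there are $C^2$ functions $\psi_1,\dots,\psi_q$, finitely many $C^1$ hypersurfaces $S_i$ through $\bar y$, and a locally constant index $j(\cdot)$ on $U\setminus\bigcup S_i$ such that $\psi(y)=\psi_{j(y)}(y)$ there.

Such a function is piecewise $C^2$. The hypersurfaces may be tangent and may cross infinitely often.

**Remark 1** Let $\psi$ be $C^1$ and a selection of $C^2$ functions $\psi_j$. The interiors of the sets $\{\psi=\psi_j\}$ have dense union, so $(\psi,\nabla\psi)$ is a selection of the maps $(\psi_j,\nabla\psi_j)$. Near $\bar y$, only indices with $\nabla\psi_j(\bar y)=\nabla\psi(\bar y)$ are needed. Suppose that the Hessians $\nabla^2\psi_j(\bar y)$ are pairwise distinct, and choose $e$ so that the numbers $e^T\nabla^2\psi_j(\bar y)e$ are distinct. Off the hypersurfaces $\{\partial_e\psi_i=\partial_e\psi_j\}$, the selected index is unique and locally constant. Hence $\psi$ has regular interfaces.

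**Definition 2** A function $\psi$ belongs to $\mathcal W$ at $\bar y$ if, near $\bar y$,

$$\psi(y)=\min\{F(y,z): z\ge0,\ z\text{ near }0\},\tag{4}$$

where $F$ is $C^2$ near $(\bar y,0)\in\mathbb R^m\times\mathbb R^k$, $\nabla_zF(\bar y,0)=0$ and $\nabla_{zz}^2F(\bar y,0)\succ0$. It belongs to $\mathcal W^+$ if it is also strongly convex near $\bar y$.

The minimizer $z(y)$ in (4) is Lipschitz, with $z(\bar y)=0$. With $\mu(y):=\nabla_zF(y,z(y))$ we have

$$z(y)\ge0,\quad\mu(y)\ge0,\quad z(y)^T\mu(y)=0,\quad\nabla\psi(y)=\nabla_yF(y,z(y)).\tag{5}$$

Let $\zeta(y,\mu)$ be the local $C^1$ solution of $\nabla_zF(y,\zeta)=\mu$, and put $F^*(y,\mu)=\mu^T\zeta-F(y,\zeta)$. The gradient of $F^*$ is $(-\nabla_yF(y,\zeta),\zeta)$, so $F^*$ is $C^2$.

**Lemma 1** *The class $\mathcal W$ is a vector space containing the $C^2$ functions. It is closed under composition with affine maps.*

*Proof* For sums, use separate variables $z$. Only negation needs further comment. At $(\bar y,0)$ we have $\nabla_\mu F^*=0$ and $\nabla^2_{\mu\mu}F^*\succ0$. By (5), $\mu(y)$ minimizes $F^*(y,\cdot)$ over $\mu\ge0$, with value $-\psi(y)$. □

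We use four standard tools.

**(T1)** Let $w$ be $C^1$ near $0\in\mathbb R^{m-1}$, with $w(0)=0$. Near the origin there is a $C^2$ function $\rho_w(y',s)$ that vanishes with its gradient on $\{s=w(y')\}$ and has $\partial_s^2\rho_w(0)=1$. This is Whitney's extension theorem [18, Chap. VI] for the jet $(0,0,\nu\nu^T)$, where $\nu=(-\nabla w,1)$. Its hypothesis holds because $\nu(y)^T(\tilde y-y)=o(\|\tilde y-y\|)$ locally uniformly on the graph.

**(T2)** Let $d$ be the distance to a nonempty closed set. There is a function $\tilde d$, smooth with bounded gradient off that set, such that $d\le\tilde d\le Cd$ [18, Chap. VI].

**(T3)** Let $\Delta$ be the standard simplex in $\mathbb R^p$, and let $T(s)=(s_1,\,s_1+s_2,\dots,s_1+\dots+s_{p-1})$. For each integer $l\ge1$, the edgewise subdivision [5] triangulates $\Delta$ with vertex set $\Delta\cap l^{-1}\mathbb Z^p$. Two vertices $s,t$ of one simplex satisfy $l(T(s)-T(t))\in\pm\{0,1\}^{p-1}$.

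**(T4)** By Fourier–Motzkin elimination, the closure of a set defined by homogeneous linear inequalities, Boolean operations and quantifiers is a finite union of polyhedral cones.

## 3 Marginal representation of piecewise C² functions

In this section the base point is the origin, and $y=(y',s)\in\mathbb R^{m-1}\times\mathbb R$.

### 3.1 Selections with distinct slopes

Piecewise affine functions are max–min combinations of their pieces [14]. Nonlinear selections need not be, since different choices can be made on different components of a region. The next lemma separates such components.

**Lemma 2** *Let $\phi_1,\dots,\phi_p$ be $C^1$ near the closure of an open ball $U$. Suppose that $\{y\in U:\min_j\phi_j(y)>0\}$ is the disjoint union of open sets $O_1\neq\emptyset$ and $O_2$. Then there is a $C^1$ function $\delta\ge0$ with $\delta=0$ on $\overline{O_1}$ and $\delta\ge\min_j\phi_j$ on $O_2$.*

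*Proof* Let $\omega$ be a continuous nondecreasing modulus of continuity for all $\nabla\phi_j$. Take $y\in O_2$ and $y_1\in O_1$. On the segment joining them, some $\phi_j$ has a nonpositive minimum at an interior point, where its derivative along the segment vanishes. Hence $\phi_j(y)\le\|y-y_1\|\,\omega(\|y-y_1\|)$. It follows that $\min_j\phi_j\le d\,\omega(d)$ on $O_2$, where $d$ is the distance to $\overline{O_1}$. With $\tilde d$ from (T2), take $\delta=\int_0^{2\tilde d}\omega$. □

Call $\alpha$ a *line* if $\alpha=\partial_s\Psi$ for some $C^2$ function $\Psi$ and $\alpha(0)=0$. Its *slope* is $\partial_s\alpha(0)$.

**Lemma 3** *If $\alpha$ is a selection of lines $\alpha_1,\dots,\alpha_k$ with distinct slopes, then $\int_0^s\alpha(y',r)\,dr$ belongs to $\mathcal W$.*

*Proof* Write $\alpha_j=\partial_s\Psi_j$ and order the lines by decreasing slope. Work on $U'\times[-\rho,\rho]$, with $\rho$ small and $U'$ a small ball. For $i<j$, the difference $\alpha_i-\alpha_j$ is strictly increasing in $s$. It has a unique zero $w_{ij}(y')=w_{ji}(y')\in(-\rho,\rho)$, which is $C^1$ and vanishes at $y'=0$.

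*Case i: $\alpha=\min_j\alpha_j$.* For $z\in\mathbb R^{k-1}$, put $r_0=-\rho$ and $r_j=s-z_j-\dots-z_{k-1}$ for $1\le j\le k$. Define

$$F(y,z)=\sum_{j=1}^k\int_{r_{j-1}}^{r_j}\alpha_j\,dr=\sum_{j<k}(\Psi_j-\Psi_{j+1})(y',r_j)+\Psi_k(y',s)-\Psi_1(y',-\rho).$$

This function satisfies the conditions of Definition 2. For small $z\ge0$ it is at least $\int_{-\rho}^s\alpha\,dr$. The index attaining $\min_j\alpha_j$ is nondecreasing in $r$, so equality holds for suitable $r_j$ chosen among $s$ and the zeros $w_{il}(y')$. Thus $\int_{-\rho}^s\alpha\,dr\in\mathcal W$. Now subtract its value at $s=0$ and use Lemma 1.

*Case ii: $\alpha$ is a max–min combination of the $\alpha_j$.* By distributivity and inclusion–exclusion, $\alpha$ is a linear combination of minima of subfamilies. Case i applies to each.

*Case iii: the general case.* For a nonempty proper subset $J\subset\{1,\dots,k\}$, let

$$m_J=\max_{j\notin J}\alpha_j,\qquad p_J=\min_{i\in J}\alpha_i-m_J.$$

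At each point, the positive $p_J$ are the gaps between consecutive distinct values of the $\alpha_j$. Therefore

$$\alpha=\min_j\alpha_j+\sum_J\epsilon_J\,p_J^+,$$

where $\epsilon_J=1$ if $\alpha>m_J$ and $\epsilon_J=0$ otherwise. By continuity, $\epsilon_J$ is locally constant on $\{p_J>0\}$. If it is constant on that set near the origin, Case ii handles the term, since $p_J^+=\max\{m_J,\min_{i\in J}\alpha_i\}-m_J$.

Suppose it is not. We have $\{p_J>0\}=\{L(y')<s<R(y')\}$, where

$$L=\max\{w_{ij}: i\in J,\ j\notin J,\ i<j\},\qquad R=\min\{w_{ij}: i\in J,\ j\notin J,\ i>j\}.$$

Both families are nonempty, since otherwise this set would be connected. The value of $\epsilon_J$ depends only on $y'$. It splits $\{L<R\}$ into open sets $O_1$, where it is $1$, and $O_2$, where it is $0$. Moreover $0\in\overline{O_1}$. Lemma 2 gives $\delta$ vanishing on $\overline{O_1}$, with $\delta\ge R-L$ on $O_2$.

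For each $w_{ij}$ occurring in $L$, let $\beta_{ij}=K_{ij}\,\partial_s\rho_{w_{ij}+\delta}$, with a large constant $K_{ij}$. Put $\beta=\min\beta_{ij}$, and consider points with $L<s<R$ near the origin. Over $O_1$ we have $\beta_{ij}\ge\alpha_i-\alpha_j\ge p_J$ for all these pairs. Over $O_2$ we have $s<L+\delta$, so $\beta<0$. Hence

$$\epsilon_J\,p_J^+=(\min\{p_J,\beta\})^+=\max\Big\{m_J,\ \min\big\{\min_{i\in J}\alpha_i,\ m_J+\beta\big\}\Big\}-m_J .$$

This is a difference of max–min combinations of the lines $\alpha_l$ and $\alpha_l+\beta_{ij}$. For generic $K_{ij}$ their slopes are distinct, and Case ii applies. □

### 3.2 Functions with regular interfaces

**Proposition 1** *If a $C^1$ function $\psi$ is a selection of $C^2$ functions $\psi_j$ with pairwise distinct Hessians at the origin, then $\psi\in\mathcal W$.*

*Proof* Subtract an affine function so that $\psi(0)=0$ and $\nabla\psi(0)=0$. Choose linear coordinates such that, for each $i$, the numbers $\partial_i^2\psi_j(0)$ are distinct. Then

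$$\psi(y)=\sum_{i=1}^m\int_0^{y_i}\partial_i\psi(y_1,\dots,y_{i-1},r,0,\dots,0)\,dr .$$

By Remark 1, each integrand is a selection of lines with distinct slopes. Apply Lemmas 3 and 1. □

**Proposition 2** *Every function with regular interfaces belongs to $\mathcal W$.*

*Proof* Choose coordinates in which all the hypersurfaces are graphs $s=w_i(y')$. The complement of these graphs consists of the cells

$$\{\max_{i\in J}w_i<s<\min_{i\notin J}w_i\}.$$

We first arrange that the index $j(\cdot)$ is constant on each cell. The top and bottom cells are connected. On any other cell, the index is a locally constant function of $y'$. For each value $j$ that it takes arbitrarily near the origin, apply Lemma 2 with $O_1$ the set of $y'$ having that value. Within the cell, the index equals $j$ exactly when $s>w_i+\delta$ for all $i\in J$. Add the graphs of all these functions $w_i+\delta$ to the family. After shrinking the neighborhood, each cell of the enlarged family carries a single index.

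For the enlarged family, put

$$\chi=\Lambda\sum_i2^i\rho_{w_i}\mathbf 1_{\{s>w_i\}}.$$

The functions $\chi$ and $\psi+\chi$ are $C^1$ and have one $C^2$ piece per cell. For large $\Lambda$, different cells give different values of $\partial_s^2$ at the origin. By Proposition 1 both functions lie in $\mathcal W$, and hence so does $\psi$. □

## 4 Convexification of marginal representations

The functions $F$ constructed above need not be jointly convex, even when $\psi$ is convex. We shall introduce new nonnegative variables and add a quadratic form that vanishes on the minimizers and restores convexity. The form is obtained from a Gram matrix with prescribed entries and prescribed lower bounds.

A *simplicial fan* is a finite family of cones, each spanned by linearly independent vectors, that is closed under taking faces and in which any two cones meet in a common face. We fix one *generator* on each ray. Two generators, possibly equal, are *adjacent* if they lie in a common cone.

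### 4.1 A family of fine fans

**Lemma 4** *Let finitely many polyhedral cones in $\mathbb R^d$, $d\ge1$, be given. There are constants $\kappa,C>0$ and, for each integer $l\ge1$, a simplicial fan $\mathcal T_l$ covering $\mathbb R^d$ and a symmetric matrix $P_l$ indexed by its generators, with the following properties.*

*(a) Each given cone is a union of cones of $\mathcal T_l$.*

*(b) The generators have norms in $[\kappa,C]$, and their unit directions are at least $\kappa/l$ apart. Each generator is adjacent to at most $C$ generators, all within distance $C/l$ of it.*

*(c) $P_l\succeq\kappa l^{-2}I$ and $P_l(a,b)\ge a^Tb$ for all generators $a,b$. If $a,b$ are adjacent, then $P_l(a,b)\le a^Tb+Cl^{-4}$.*

*Proof* We first construct a fan satisfying (a), together with a map $\xi$, linear on its cones, such that

- $\|\xi(y)\|=\|y\|$ and $\xi(y)^T\xi(y')\ge y^Ty'$ for all $y,y'$;
- the coordinates of $\xi$ span all functions that are linear on the cones.

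The fan of orthants with $\xi(y)=(y^+,y^-)$ has these two properties.

They can be preserved when an edge with generators $a,b$ is subdivided at $\alpha a+\beta b$, where $\alpha,\beta>0$. Let $\phi$ be linear on the old cones, with values $\beta$ at $a$, $-\alpha$ at $b$, and zero at the other generators. After an orthogonal transformation of the target, a multiple of $\phi$ is a coordinate of $\xi$. Replace that coordinate by its positive and negative parts. The new map is linear on the new cones, norms are unchanged, and inner products do not decrease. The dimension of the span of the coordinates and the number of generators both increase by one.

For each hyperplane defining a given cone, subdivide every edge that crosses it strictly, at the crossing point, as in [4]. Each step reduces the number of such edges. This yields a fan $\mathcal T_1$ satisfying (a). Let $r_1,\dots,r_p$ be its generators, and let $G_0\succ0$ be the Gram matrix of the vectors $\xi(r_i)$.

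Apply (T3) to those faces of $\Delta$ that correspond to cones of $\mathcal T_1$, and map them by $s\mapsto\sum s_ir_i$. The cones over the resulting simplices form $\mathcal T_l$. On the union of these faces, the map from $s$ to the direction of $\sum s_ir_i$ is bi-Lipschitz. This and (T3) give (b).

Index the generators by the points $s$. Put $c(s)=1+l\sum_jT_j(s)$, a positive integer, and define

$$E(s,t)=\tfrac12l^2\|T(s)-T(t)\|^2-\tfrac12|c(s)-c(t)|-\tfrac14\mathbf 1_{\{c(s)=c(t),\ s\ne t\}}.$$

Since $l(T(s)-T(t))$ is an integer vector, $E(s,t)\ge0$. By (T3), $E$ vanishes on adjacent pairs. Write $E=E'+E''$, where

$$E'(s,t)=\min\{c(s),c(t)\}-\tfrac14\mathbf 1_{\{c(s)=c(t)\}}+\tfrac14\mathbf 1_{\{s=t\}},$$

$$E''(s,t)=\tfrac12l^2\|T(s)-T(t)\|^2-\tfrac12\big(c(s)+c(t)\big).$$

For any finitely supported sequence $(m_i)_{i\ge1}$,

$$\sum_{i,j}m_im_j\min\{i,j\}=\sum_{k\ge1}\Big(\sum_{i\ge k}m_i\Big)^2\ge\tfrac14\sum_km_k^2 .$$

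Hence $E'\succeq\frac14I$. The function $l^{-2}E''$ is a polynomial of degree at most two in each of $s,t$, with coefficients bounded in $l$. As $\sum s_i=\sum t_i=1$, it equals $(s\otimes s)^TW_l(t\otimes t)$ for uniformly bounded symmetric matrices $W_l$. Fix $\vartheta>0$ such that $\frac12G_0\otimes G_0+\vartheta W_l\succeq0$ for all $l$.

With $N(s)=(s^TG_0s)^{1/2}$, set

$$P_l(s,t)=\tfrac12N(s)N(t)+\frac{\frac12(s^TG_0t)^2+\vartheta l^{-2}E(s,t)}{N(s)N(t)}.$$

Then $P_l\succeq\vartheta\,(4l^2\max N^2)^{-1}I$. Moreover,

$$P_l(s,t)-s^TG_0t=\frac{\frac12\big(N(s)N(t)-s^TG_0t\big)^2+\vartheta l^{-2}E(s,t)}{N(s)N(t)}$$

is nonnegative, and is $O(l^{-4})$ on adjacent pairs. Finally, for the generators $a,b$ corresponding to $s,t$, we have $s^TG_0t=\xi(a)^T\xi(b)\ge a^Tb$, with equality if they are adjacent. This proves (c). □

### 4.2 Piecewise linear isometries with prescribed bounds

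Without its inequalities, the next result is a conical form of the existence of piecewise linear isometries of polyhedra, due to Zalgaller, Krat and Akopyan; see Minemyer [12]. The inequalities are what we need in addition. The proof borrows Nash's strategy [13] of correcting an approximate isometry by means of a nondegenerate component, and Schoenberg's exponential kernel [17].

**Proposition 3** *Let $Y\subset\mathbb R^d$ be a finite union of polyhedral cones $\omega$. Let $q:Y\to\mathbb R$ agree on each $\omega$ with a quadratic form $q_\omega$ that is positive definite on the span of $\omega$. Let finitely many triples $(\sigma,\tau,B)$ be given, where $\sigma,\tau\subset Y$ are polyhedral cones and $B$ is bilinear. Suppose that, for some $c>0$ and every triple,*

$$q(x)+q(y)-2B(x,y)\ge c\|x-y\|^2,\qquad x\in\sigma,\ y\in\tau.\tag{6}$$

*Then there are a simplicial fan with union $Y$ and a map $\Phi:Y\to\mathbb R^N$, linear on its cones and with linearly independent values at its generators, such that*

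$$\|\Phi(x)\|^2=q(x)\ \text{ on }Y,\qquad\Phi(x)^T\Phi(y)\ge B(x,y)\ \text{ on }\sigma\times\tau\ \text{ for every triple}.\tag{7}$$

*Proof* We use induction on $d$, the case $Y=\{0\}$ being trivial. Polar forms are written $q_\omega(x,y)$. By splitting the triples, we may assume that each $\sigma$ and each $\tau$ lies in some $\omega$. After multiplying $q$ and all $B$ by a large constant, we may also assume that

$$q'=q-\|\cdot\|^2,\qquad B'(x,y)=B(x,y)-x^Ty$$

satisfy the hypotheses with $c=1$. Let $S=\{x\in Y:q'(x)=1\}$, a compact set.

*Step 1: local solutions for $q',B'$.* Fix $p\in S$. Near $p$, the set $Y$ coincides with $Y_p=\bigcup_{\omega\ni p}(\omega+\mathbb Rp)$. On $\omega+\mathbb Rp$ put

$$\lambda(x)=q'_\omega(p,x),\qquad\bar q(x)=q'_\omega(x)-\lambda(x)^2.$$

These are well defined on $Y_p$, because they are determined by the values $q'(p+tx)$ for small $t\ge0$. We have $\lambda(x+tp)=\lambda(x)+t$ and $\bar q(x+tp)=\bar q(x)$. Let $\pi$ be the orthogonal projection onto $p^\perp$. Then $\bar q$ is positive definite on the span of each $\pi\omega$ with $p\in\omega$.

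Call a triple *tight* if $p\in\sigma\cap\tau$ and $B'(p,p)=1$. For such a triple, let $\sigma^\circ=\{w\in\sigma+\mathbb Rp:\lambda(w)=0\}$, and define $\tau^\circ$ likewise. For small $w\in\sigma^\circ$ and $w'\in\tau^\circ$, inequality (6) at $(p+w,p+w')$ reads

$$\bar q(w)+\bar q(w')-2B'(w,w')-2B'(w,p)-2B'(p,w')\ge\|w-w'\|^2.\tag{8}$$

Comparing first-order terms gives $B'(w,p)\le0$ on $\sigma^\circ$ and $B'(p,w')\le0$ on $\tau^\circ$. Let $\sigma^*$ and $\tau^*$ be the faces on which these functionals vanish.

The map $\pi$ is injective on the span of $\sigma^\circ$ and on that of $\tau^\circ$. So there is a bilinear form $\bar B$ with $\bar B(\pi w,\pi w')=B'(w,w')$. By (8), the triples $(\pi\sigma^*,\pi\tau^*,\bar B)$ satisfy (6) for $\bar q$ on $\pi Y_p$. Induction provides a map $\bar\Phi$. Put

$$\Phi_p(x)=\big(\lambda(x),\bar\Phi(\pi x)\big),\qquad x\in Y_p.$$

Then $\|\Phi_p\|^2=q'$ near $p$.

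For a tight triple, let $e(w,w')=\bar\Phi(\pi w)^T\bar\Phi(\pi w')-B'(w,w')$, which is nonnegative on $\sigma^*\times\tau^*$. Expanding $w$ in generators of $\sigma^\circ$ shows that its distance to $\sigma^*$ is $O(|B'(w,p)|)$, and similarly for $w'$. Since $\bar\Phi\circ\pi$ is homogeneous and Lipschitz on both cones,

$$e(w,w')\ge-K\big(|B'(w,p)|\,\|w'\|+|B'(p,w')|\,\|w\|\big)$$

for some $K$. Thus, for small $w,w'$,

$$\Phi_p(p+w)^T\Phi_p(p+w')-B'(p+w,p+w')=|B'(w,p)|+|B'(p,w')|+e(w,w')\ge0.$$

For a triple that is not tight, either one of its cones misses $p$, or $B'(p,p)<1$ and the required inequality holds near $(p,p)$ by continuity. By homogeneity, $\Phi_p$ satisfies (7) for $q',B'$ within some open convex cone $U_p\ni p$ on which $Y$ and $Y_p$ coincide.

*Step 2: approximate gluing.* Cover $S$ by finitely many such cones $U_\alpha$, with maps $\Phi_\alpha$. Choose Lipschitz functions $\chi_\alpha\ge0$ on $S$, vanishing outside $U_\alpha$, with $\sum\chi_\alpha^2=1$. For $x,y\in S$ and $r=\|x-y\|$,

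$$1\ge\sum_\alpha\chi_\alpha(x)\chi_\alpha(y)=1-\tfrac12\sum_\alpha\big(\chi_\alpha(x)-\chi_\alpha(y)\big)^2\ge1-Lr^2 .$$

For $0<\varepsilon<1$, define

$$H(x,y)=1-\varepsilon^2+\varepsilon^2\sum_\alpha\chi_\alpha(x)\chi_\alpha(y)\exp\frac{\Phi_\alpha(x)^T\Phi_\alpha(y)-1}{\varepsilon^2},$$

and extend $H$ to be positively homogeneous in each argument. By the Schur product theorem, $H$ is a positive semidefinite kernel. Also $H(x,x)=q'(x)$.

Let $x\in\sigma\cap S$ and $y\in\tau\cap S$, and put $D=1-B'(x,y)\ge r^2/2$. Since $e^{-u}-1+u\ge\frac13\min\{u,u^2\}$ for $u\ge0$,

$$H(x,y)-B'(x,y)\ge\tfrac13\min\{D,\,D^2/\varepsilon^2\}-L\varepsilon^2r^2.\tag{9}$$

Apply Lemma 4 to the cones $\omega,\sigma,\tau$ and the cones of linearity of all $\Phi_\alpha$. From now on keep only the cones of $\mathcal T_l$ contained in $Y$, and understand adjacency in this smaller fan.

Suppose $x,y\in S$ lie in one such cone, which is contained in some $\omega$. If both lie in $U_\alpha$, then $\Phi_\alpha$ is linear along their segment, and polarization gives

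$$\Phi_\alpha(x)^T\Phi_\alpha(y)=q'_\omega(x,y).\tag{10}$$

As $1-q'_\omega(x,y)=O(r^2)$, it follows that

$$|H(x,y)-q'_\omega(x,y)|=O\big(r^4/\varepsilon^2+\varepsilon^2r^2\big).\tag{11}$$

*Step 3: exact correction.* Take $\varepsilon=l^{-2/3}$ with $l$ large. Distinct generators, normalized to lie in $S$, are at distance at least a constant times $1/l$. This is much larger than $\varepsilon^2$, so the right side of (9) is nonnegative for them. It is also nonnegative when $r=0$. Hence

$$H(a,b)+P_l(a,b)\ge B(a,b)\quad\text{for all generators }a\in\sigma,\ b\in\tau.$$

Let $G$ be the matrix $H+P_l$ with each entry at an adjacent pair replaced by the corresponding $q_\omega(a,b)$. By (11) and Lemma 4, this changes a bounded number of entries in each row, each by $O(l^{-8/3})$. Since $H+P_l\succeq\kappa l^{-2}I$, we get $G\succ0$ for large $l$.

For large $l$, adjacent generators lie in a common $U_\alpha$. By (10) and Step 1, the replaced entries therefore also satisfy $G(a,b)\ge B(a,b)$ when $a\in\sigma$ and $b\in\tau$. Choose vectors $\Phi(a)$ with Gram matrix $G$ and extend linearly on each cone. Then (7) follows by bilinearity. □

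### 4.3 Convex representations

If $\psi\in\mathcal W^+$ at $\bar y$, then $\nabla\psi$ is a bi-Lipschitz homeomorphism between neighborhoods of $\bar y$ and $\nabla\psi(\bar y)$. The local Legendre transform is defined by $\psi^*(\nabla\psi(y))=y^T\nabla\psi(y)-\psi(y)$. It is strongly convex, and $\psi^{**}=\psi$.

**Proposition 4** *The class $\mathcal W^+$ is closed under the Legendre transform. Moreover, if $\psi\in\mathcal W^+$ at $\bar y$, there are a matrix $A_1$ and a strongly convex function $f_1\in C^2(\mathbb R^N)$ such that, for $y$ near $\bar y$ and $w$ near $\nabla\psi(\bar y)$,*

$$\psi(y)=\min\{f_1(s):\bar y+A_1s=y,\ s\ge0\},\qquad\psi^*(w)=\max_{s\ge0}\{w^T(\bar y+A_1s)-f_1(s)\}.\tag{12}$$

*The optimizers tend to $0$ as $y\to\bar y$ and $w\to\nabla\psi(\bar y)$.*

We prepare the proof with a lemma. Let $\bar y=0$, let $F$ be as in (4), and let $F_{yy},F_{yz},F_{zy},F_{zz}$ be the blocks of $\nabla^2F(0,0)$. For $t=(y,z,\mu)$ define

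$$b(t)=F_{yy}y+F_{yz}z,\qquad\nu(t)=F_{zy}y+F_{zz}z-\mu,\qquad Q_0(t)=(y,z)^T\nabla^2F(0,0)(y,z).$$

The points $t(y)=(y,z(y),\mu(y))$ lie in

$$Y=\{t:z\ge0,\ \mu\ge0,\ z^T\mu=0\},$$

which is a union of $2^k$ polyhedral cones $Y_j$. The lemma replaces the curved set $\{t(y)\}$ by a polyhedral one that inherits the strong convexity of $\psi$.

**Lemma 5** *There are constants $C,c_0>0$ and a finite union of polyhedral cones $Z\subset Y$, containing $t(y)$ for all small $y$, such that $Q(t)=Q_0(t)+C\,\nu(t)^TF_{zz}^{-1}\nu(t)$ satisfies*

$$D(t,t'):=Q(t'-t)+2\mu^Tz'\ge c_0\|t'-t\|^2,\qquad t,t'\in Z.\tag{13}$$

*Proof* For $t,t'\in Y$ we have $(z'-z)^T(\mu'-\mu)\le0$. Since $F_{zz}\succ0$, this gives a constant $L$ with

$$\|t'-t\|\le L\big(\|y'-y\|+\|\nu(t'-t)\|\big).\tag{14}$$

Put $D_0(t,t')=Q_0(t'-t)+2\mu^Tz'$. For $t,t',t''\in Y$ and some constant $K$,

$$|D_0(t,t')-D_0(t,t'')|\le K\|t'-t''\|\big(\|t'-t\|+\|t''-t\|\big).\tag{15}$$

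Indeed, if $z_i'\ne z_i''$, then $\mu'_i=0$ or $\mu_i''=0$, so $\mu_i\le\|t'-t\|+\|t''-t\|$.

Let $J(d,d')=b(d)^Td'_y+\nu(d)^Td'_z$, where subscripts denote components. Consider a polygonal path $\gamma:[0,\ell]\to Y$ from $t$ to $t'$, each segment of which lies in one $Y_j$. Along it $\gamma_\mu^T\dot\gamma_z=0$. Differentiating $D_0(t,\gamma(\tau))$ therefore gives

$$D_0(t,t')=2\int_0^\ell J\big(\gamma(\tau)-t,\dot\gamma(\tau)\big)\,d\tau=2\iint_{\tau'<\tau}J\big(\dot\gamma(\tau'),\dot\gamma(\tau)\big)\,d\tau'\,d\tau.\tag{16}$$

Let $c$ be a modulus of strong monotonicity of $\nabla\psi$. For a unit vector $e$, put

$$\Gamma_e^0=\{d:\ d_y=e,\ \nu(d)=0,\ \|d\|\le L,\ e^Tb(d)\ge c\}.$$

Consider the normalized secants $(t(y_2)-t(y_1))/\|y_2-y_1\|$, as $y_1,y_2\to0$ and the direction of $y_2-y_1$ tends to $e$. They are bounded. By (5), (14) and the continuity of $\nabla^2F$, all their limit points lie in $\Gamma_e^0$. Also $J\ge c$ on $\Gamma_e^0\times\Gamma_e^0$.

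Fix $\varepsilon\in(0,\frac12]$. Choose a polytope $\Gamma_e$ containing $\Gamma_e^0$ in its interior and so close to it that

$$J(d,d')\ge c/2,\qquad\|d_y-e\|\le\varepsilon,\qquad\|\nu(d)\|\le\varepsilon\qquad(d,d'\in\Gamma_e).$$

By compactness of the unit sphere, we can choose finitely many of these polytopes and a ball $U$ about $0$ with this property: all normalized forward secants along any given directed segment in $U$ lie in a single chosen polytope.

Let $\Pi$ be the set of pairs $(t,t')$ joined by a polygonal path with $2^k$ possibly degenerate segments, each in some $Y_j$, whose increments all lie in the cone generated by one chosen $\Gamma_e$. Then $\Pi$ is a finite union of polyhedral cones. Parametrize such a path with velocity in $\Gamma_e$. Then $\ell/2\le\|y'-y\|\le3\ell/2$, and (16) yields

$$D_0(t,t')\ge\tfrac c5\|y'-y\|^2,\qquad\|\nu(t'-t)\|\le2\varepsilon\|y'-y\|\qquad\text{on }\Pi.\tag{17}$$

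We claim that $(t(y),t(y'))\in\Pi$ for all $y,y'\in U$. The closed sets $\{\tau\in[0,1]:t(y+\tau(y'-y))\in Y_j\}$ cover $[0,1]$. Starting from $\tau=0$, repeatedly choose one of them that contains the current parameter and a larger one, and jump to its maximum. No index is used twice, so this produces the required path.

For $\Lambda>1$, let $Z_0$ be the set of $t\in Y$ with the following property: whenever $\|y'-y\|_\infty\le\Lambda\|t\|_1$, there is $t''$ with $(t,t'')\in\Pi$ and $y''=y'$. By the claim, $t(y)\in Z_0$ for small $y$. By (T4), the closure $Z$ of $Z_0$ is a finite union of polyhedral cones.

Let $t\in Z_0$ and $t'\in Y$, and put $\alpha=\|y'-y\|$ and $\beta=\|\nu(t'-t)\|$. Suppose first that $\alpha\le\Lambda\|t\|$, and take $t''$ as above. By (14) and (17),

$$\|t'-t''\|\le L(\beta+2\varepsilon\alpha),\qquad\|t''-t\|\le2L\alpha.$$

So (15) and (17) give

$$D_0(t,t')\ge\tfrac c5\alpha^2-K'(\beta+\varepsilon\alpha)(\alpha+\beta),$$

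where $K'$ depends only on $\nabla^2F(0,0)$. Choose $\varepsilon$ small and then $C$ large. By (14), $D(t,t')\ge2c_0\|t'-t\|^2$ for some $c_0>0$. The constants $\varepsilon,C,c_0$ do not depend on $\Lambda$. Taking $t'=0$ shows that $Q(t)\ge2c_0\|t\|^2$ on $Z_0$.

Now let $t,t'\in Z_0$ with $\alpha>\Lambda\|t\|$. Then $\|t\|\le\|t'\|/(\Lambda-1)$, and

$$D(t,t')\ge Q(t')-O\big(\|t\|\,\|t'\|+\|t\|^2\big)\ge c_0\|t'-t\|^2$$

once $\Lambda$ is large enough. Passing to the closure gives (13). □

*Proof of Proposition 4* On a convex cone contained in $Y$ we have $\mu^Tz'=0$ for all pairs $t,t'$. By (13), $Q$ is therefore positive definite on the span of each cone of $Z$. Apply Proposition 3 on $Z$, with

$$q=Q,\qquad B(t,t')=Q(t,t')-\mu^Tz',$$

and with all ordered pairs of cones of $Z$. Its hypothesis (6) is exactly (13).

Let $R$ be the matrix whose columns are the generators, and let $G\succ0$ be the Gram matrix of their images under $\Phi$. Then

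$$s^TGs'\ge B(Rs,Rs')\qquad\text{for all }s,s'\ge0.\tag{18}$$

Let $s(y)\ge0$ be the vector of coordinates of $t(y)$ in a cone of the fan. Then $Rs(y)=t(y)$ and $s(y)^TGs(y)=Q(t(y))$, and $s(y)\to0$ as $y\to0$.

The function $F(y,z)+F^*(y,\mu)-z^T\mu$ is $C^2$ and nonnegative near the origin. It vanishes, and hence has zero gradient, at every $t(y)$. Its Hessian form at the origin is $\nu(t)^TF_{zz}^{-1}\nu(t)$. Define

$$f_0(t)=F(y,z)+C\big[F(y,z)+F^*(y,\mu)-z^T\mu\big],$$

$$f_1(s)=f_0(Rs)+\tfrac12\big(s^TGs-Q(Rs)\big).$$

The Hessian form of $f_0$ at the origin is $Q$, so $\nabla^2f_1(0)=G\succ0$. Multiply the second-order Taylor remainder of $f_1$ by a cutoff $\chi(s/\rho)$, with $\rho$ small. This makes $f_1$ strongly convex and $C^2$ on $\mathbb R^N$ without changing it near $0$.

Let $A_1s$ be the $y$-component of $Rs$. At $s=s(y)$ we have $A_1s=y$ and $f_1(s)=\psi(y)$. By (5),

$$\big(\nabla f_1(s)-A_1^T\nabla\psi(y)\big)^Ts'=s^TGs'-B(Rs,Rs').\tag{19}$$

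By (18) this is nonnegative for $s'\ge0$, and it vanishes for $s'=s$. Thus $s(y)$ minimizes $f_1(s)-\nabla\psi(y)^TA_1s$ over $s\ge0$, which proves both formulas in (12).

At $y=0$, identity (19) gives $\nabla f_1(0)=A_1^T\nabla\psi(0)$. The second formula in (12) then shows that $-\psi^*\in\mathcal W$. By Lemma 1, $\psi^*\in\mathcal W^+$. □

## 5 Characterization of η

We return to problem (1). As in [9], put $\tilde f(x)=f(x)+\frac12\|Ax\|^2_{M^{-1}}$ and

$$\tilde\zeta(u)=\max_{x\in\mathcal F}\{u^Tx-\tilde f(x)\}.$$

By (3), $\eta(v)$ differs from $\tilde\zeta(A^T(v+M^{-1}a))$ by an affine function. The next lemma is a small addition to the active set analysis of [9,15,16].

**Lemma 6** *Let $f$ be strongly convex, and let MFCQ and CRCQ hold at the maximizer $\bar x$ for $\bar u$. Then $\tilde\zeta$ has regular interfaces at $\bar u$.*

*Proof* The maximizer is unique and continuous in $u$, so $\tilde\zeta$ is $C^1$. For $u$ near $\bar u$, it has a multiplier supported on a set $K\subset I(\bar x)$ of active constraints with independent gradients. By CRCQ these gradients are independent at $\bar x$ too. Hence, near $\bar u$, only sets $K$ that support a multiplier $\bar\lambda_K\ge0$ at $\bar u$ occur, and the multipliers supported on $K$ converge to $\bar\lambda_K$.

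For such a $K$, let $X_K=\{x:f_i(x)=0,\ i\in K\}$. The KKT matrix is nonsingular. So

$$(x,\lambda)\mapsto\nabla\tilde f(x)+\sum_{i\in K}\lambda_i\nabla f_i(x)$$

is a local $C^1$ diffeomorphism from $X_K\times\mathbb R^K$ to $\mathbb R^n$ at $(\bar x,\bar\lambda_K)$. Denote its inverse by $(x_K,\lambda_K)$. The function $u^Tx_K(u)-\tilde f(x_K(u))$ has gradient $x_K$ and is therefore $C^2$. It equals $\tilde\zeta(u)$ whenever

$$\lambda_K(u)\ge0,\qquad f_i(x_K(u))\le0\quad(i\in I(\bar x)\setminus K).\tag{20}$$

For each $u$ near $\bar u$, some $K$ satisfies (20).

Each component of $\lambda_K$ has nonzero gradient at $\bar u$. So does $f_i\circ x_K$, unless $\nabla f_i(\bar x)$ lies in the span of the gradients indexed by $K$. In that case CRCQ makes $f_i$ vanish on $X_K$ near $\bar x$. Off finitely many $C^1$ hypersurfaces, the validity of (20) is therefore locally constant for each $K$. Select the first valid $K$ in a fixed order. □

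We can now state the main result.

**Proposition 5** *Let $M\succ0$, and let $\psi$ be a function with Lipschitz gradient near $\bar v\in\mathbb R^m$. Consider the condition*

$$0\prec V\prec M\qquad\text{for all }V\in\partial_B(\nabla\psi)(\bar v).\tag{21}$$

*The following statements are equivalent.*

*(a) Near $\bar v$, $\psi$ is the function $\eta$ of a program (1) in which $f$ is strongly convex, MFCQ and CRCQ hold at $x(\bar v)$, and $g$ is BD-regular at $\bar v$.*

*(b) Condition (21) holds, and $\psi=\Psi\circ\iota$ near $\bar v$, where $\iota$ is affine and $\Psi$ is a not necessarily convex function with regular interfaces at $\iota(\bar v)$.*

*(c) Condition (21) holds and $\psi\in\mathcal W$ at $\bar v$.*

*(d) Near $\bar v$, $\psi$ is the function $\eta$ of a program (1) in which $f$ is strongly convex, $\mathcal F$ is a box, $A=[\,I\ \ 0\,]$, and no bound on the first $m$ variables is active at $x(\bar v)$.*

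*Proof* Suppose $f$ is strongly convex. Subtracting the optimality conditions for (3) at two points gives, for some $c>0$,

$$\Delta v^T\Delta g\ge\|\Delta g\|_{M^{-1}}^2+c\|\Delta x\|^2,\qquad\Delta g=A\,\Delta x.\tag{22}$$

(a) ⇒ (b). By (22), there is $\delta>0$ such that every $V\in\partial_Bg(\bar v)$ satisfies $V\succeq(1+\delta)VM^{-1}V$. Each such $V$ is symmetric, positive semidefinite and nonsingular, so (21) follows. For $\Psi$, take $\tilde\zeta$ plus an affine function, using Lemma 6 and the injectivity of $A^T$.

(b) ⇒ (c). This follows from Proposition 2 and Lemma 1.

(c) ⇒ (d). By (21) and the mean value theorem for Lipschitz maps [3], there is $\delta>0$ such that increments near $\bar v$ satisfy $\Delta\nabla\psi=\bar V\Delta v$, with $\bar V$ symmetric and $\delta I\preceq\bar V\preceq(1-\delta)M$. Hence $\psi\in\mathcal W^+$, and

$$h=\psi^*-\tfrac12\|\cdot\|^2_{M^{-1}}$$

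is strongly convex near $\bar y=\nabla\psi(\bar v)$. By Proposition 4 and Lemma 1, $h\in\mathcal W^+$, and so $h^*\in\mathcal W^+$ at $\bar w=\bar v-M^{-1}\bar y$.

For small $\vartheta>0$, the function $h^*-\frac\vartheta2\|\cdot-\bar w\|^2$ still lies in $\mathcal W^+$, and its gradient at $\bar w$ is $\bar y$. Applying (12) to its Legendre transform gives, near $\bar w$,

$$h^*(w)=\tfrac\vartheta2\|w-\bar w\|^2+\max_{s\ge0}\{w^T(\bar y+A_1s)-f_1(s)\}.\tag{23}$$

Define a program (1) in the variables $x=(y,s)$ by $A=[\,I\ \ 0\,]$, $a=-\bar y$ and

$$f(y,s)=f_1(s)+\bar w^T(y-A_1s)+\frac1{2\vartheta}\|y-A_1s\|^2,\qquad\mathcal F=[-r,r]^m\times[0,1]^N,$$

where $r>\|\bar y\|$. The objective is strongly convex and $C^2$. Maximizing $w^T(y+\bar y)-f(y,s)$ first over $y\in\mathbb R^m$ and then over $s\ge0$ gives the right side of (23). The maximizer tends to $0$ as $w\to\bar w$, so the remaining bounds are inactive. Thus $\varphi=h^*$ near $\bar w$.

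For $v$ near $\bar v$, put $p=\nabla\psi(v)$ and $w=v-M^{-1}p=\nabla h(p)$. Then $\nabla\varphi(w)=p=M(v-w)$, so $w$ is the minimizer in (2). Therefore

$$\eta(v)=w^Tp-h(p)+\tfrac12\|p\|^2_{M^{-1}}=v^Tp-\psi^*(p)=\psi(v).$$

Finally, $x=0$ satisfies the optimality condition for (3) at $\bar v$, so $x(\bar v)=0$.

(d) ⇒ (a). The active gradients are independent, so MFCQ and CRCQ hold. Near $\bar v$, optimality in the first $m$ variables $y$ gives $v=M^{-1}(y-a)+\nabla_yf(x)$. Hence $\|\Delta v\|=O(\|\Delta x\|)$. By (22), $g$ is strongly monotone near $\bar v$, and so it is BD-regular there. □

Taking $\iota$ to be the identity and using Remark 1, we obtain the converse announced in the introduction.

**Proposition 6** *Let $\psi$ be $C^1$ and piecewise $C^2$ near $\bar v$, and let it satisfy (21). Suppose that $\psi$ has regular interfaces at $\bar v$, as it does when its pieces have pairwise distinct Hessians at $\bar v$. Then $\psi$ coincides near $\bar v$ with the function $\eta$ of a program (1) with a strongly convex $C^2$ objective and with $\mathcal F$ a box.*

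**Remark 2** At $x(\bar v)$, the program in Proposition 5(d) satisfies LICQ and the strong second-order condition. Its active gradients also satisfy the range condition of [9, Proposition 13]. The implication (a) ⇒ (d) thus says that, for strongly convex objectives and at BD-regular points, curved or degenerate constraints satisfying MFCQ and CRCQ produce no local form of $\eta$ that simple bounds do not already produce.

**Remark 3** The lower bound in (21) cannot be weakened to $V\succeq0$, even for smooth convex functions. Let $m=1$, and suppose that $\eta(v)=v^4$ near $0$ for a program satisfying MFCQ at a maximizer $\bar x=x(0)$. Then $A\bar x=a$. Suppose

$$\nabla f(\bar x)+\sum_{i\in I(\bar x)}\lambda_i\nabla f_i(\bar x)=A^Tw,\qquad\lambda\ge0.$$

Then $\bar x$ is also a maximizer in (3) for $v=w$. So $g(w)=0$, which forces $w=0$. The value $w=0$ does occur, by MFCQ.

Linear programming duality now gives $d$ with $Ad=1$, $\nabla f(\bar x)^Td=0$ and $\nabla f_i(\bar x)^Td\le0$ for $i\in I(\bar x)$. Let $d_0$ be a large multiple of an MFCQ direction. Then $\bar x+\tau d+\tau^2d_0\in\mathcal F$ for small $\tau>0$, and (3) yields $\eta(v)\ge v\tau-C\tau^2$ for small $v,\tau>0$. Taking $\tau=v/(2C)$ contradicts $\eta(v)=v^4$.

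## 6 Conclusion

We have shown that a $C^1$ function with regular interfaces and generalized Hessians strictly between $0$ and $M$ is locally the regularized Lagrangian-dual function of a strongly convex $C^2$ program over a box. Within this class, arising from such a program imposes no further local restriction on $\eta$. We have also characterized the local forms of $\eta$ at BD-regular points of strongly convex programs satisfying MFCQ and CRCQ.

One case is left open. If different pieces share a Hessian at the base point, their interfaces need not lie in finitely many $C^1$ hypersurfaces. By Proposition 5, convexity is no longer the obstacle there: under (21), it remains only to decide whether such a function belongs to $\mathcal W$. We have also made no attempt to bound the number of auxiliary variables.
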